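# The Breakdown Point of Truncated Least Squares on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

TranSync recovers node coordinates from pairwise differences by repeatedly solving a least squares problem and discarding large residuals. On a clique it tolerates a constant fraction β of adversarial measurements per node. We ask whether this remains true on sparse expanders, where ℓ₁ minimization tolerates almost 1/4. It does not. On high-girth Ramanujan graphs with $n$ nodes and degree $d\ge\log^2 n$, the breakdown point of TranSync is $\Theta(\log d/\log n)$, and no threshold schedule improves its order. For small β above this point, the worst-case number of nodes misplaced at each of the iterations $2,\dots,\sqrt d/2$ is $n\,d^{-\Theta(1/\beta)}$. Graduated Cauchy, Geman–McClure, Welsch and Tukey reweighting also have no constant breakdown point on expanders. On the clique, we raise the guarantee for TranSync from 1/6 to the optimal 1/4.

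## 1 Introduction

In translation synchronization we are given a connected graph $G=(V,E)$ on $n$ nodes and, for each edge, a measurement $t_{ij}$ of $x_i^\star-x_j^\star$. The task is to find $x^\star$ up to a shift. We use the deterministic model of Huang, Liang, Bajaj and Huang [1]. Measurements on an unknown set $F\subset E$ are arbitrary, and all others have error at most σ.

There are two standard approaches. One is the linear program

$$\text{minimize}\ \sum_{ij\in E}|t_{ij}-(x_i-x_j)|.\tag{1}$$

The other is TranSync [1], which needs only Laplacian solves:

$$x^{(k+1)}\in\operatorname*{argmin}_x\sum_{ij\in G_k}\big(t_{ij}-(x_i-x_j)\big)^2,\qquad G_k=\big\{ij:\ |t_{ij}-(x^{(k)}_i-x^{(k)}_j)|<\delta_k\big\}.\tag{2}$$

The experiments in [1] use graphs far from complete. However, on a sparse $d$-regular graph the deterministic condition in [1] contains a term of order at least $n/d^2$. When $d\le\sqrt n$, it does not allow even one wrong edge. So we ask: *does TranSync owe its robustness to truncation, or to the density of the graph?*

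We show that density is essential, and we quantify the loss. Suppose that each node meets at most $\beta d$ edges of $F$. On a near-Ramanujan graph, recovery is exact when $\beta\lesssim1/\log_d n$. If the girth is also of order $\log_d n$, then for $\beta\gtrsim1/\log_d n$ a single noiseless input defeats every threshold schedule, although (1) solves it exactly. The damage is confined to a $d^{-\Theta(1/\beta)}$ fraction of the nodes for many iterations. Smoothing the truncation does not prevent failure.

### 1.1 Related Work

The analysis of [1] was extended to rigid transformations in [2]. Other algorithms with adversarial guarantees include cycle-edge message passing [3], which relies on short uncorrupted cycles, and depth descent [4], which tolerates any fraction below 1/4 over $SO(2)$ on well-connected graphs, given a suitable start.

TranSync is a form of graduated non-convexity [6, 7], whose convergence is studied in [8]. The negative results we know of concern other phenomena: hardness of general outlier rejection [9], spurious fixed points of ℓ₁ coordinate descent [4], and failure at nodes where most measurements are corrupted [5]. We know of no earlier result showing that these reweighting schemes fail on expanders when every node has an arbitrarily small fraction of wrong measurements.

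The logarithm in our bounds has the same source as the logarithmic competitive ratio of electrical routing on expanders [10, 11, 12]. That work concerns one linear solve. A large ratio does not by itself defeat TranSync, because wrongly discarded edges can return later. Our upper bound on the damage uses De Giorgi's level-set method and a pruning step in the style of Upfal [13].

### 1.2 Notation

Edge vectors are antisymmetric, so $t_{ji}=-t_{ij}$. The incidence matrix $B$ acts by $(B^Tx)_{ij}=x_i-x_j$ and $(B\varphi)_i=\sum_j\varphi_{ij}$. The Laplacian is $L=BB^T$, and $L_H$ is the Laplacian of a subgraph $H$. We write $L^+$ for the pseudo-inverse, $\lambda_2(\cdot)$ for the second smallest eigenvalue, and $\|\cdot\|$ for the Euclidean norm. The *residual* of $x$ is $t-B^Tx$.

When $G$ is $d$-regular, $P=I-L/d$, and λ is the operator norm of $P$ on $\mathbf 1^\perp$. In this case every node meets at most $\beta d$ edges of $F$.

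## 2 Algorithm

> **Algorithm 1** TranSync($c$), from [1]
>
> 1. Let $x^{(0)}$ be the least squares solution on $G$, and let $\delta_0$ be its largest absolute residual.
> 2. For $k=0,1,\dots$, compute $x^{(k+1)}$ by (2) and set $\delta_{k+1}=c\,\delta_k$.

We assume $\delta_0>0$. In [1] the algorithm halts if $G_k$ is disconnected. Our positive results hold whether it halts or continues with an arbitrary minimizer. The number of *misplaced* nodes at iteration $k$ is

$$M_k=\min_{\mu\in\mathbb R}\ \#\{i:\ |x^{(k)}_i-x^\star_i-\mu|>\delta_k/4\}.$$

Subtracting $B^Tx^\star$ from $t$ subtracts $x^\star$ from every iterate. All proofs therefore take $x^\star=0$. Iterates are compared up to a shift.

## 3 Analysis of TranSync

Section 3.1 gives a condition for exact recovery, and Section 3.2 bounds the damage beyond it. Section 3.3 gives the matching lower bound. Section 3.4 treats smooth weights.

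### 3.1 Exact Recovery

Let $\Pi=B^TL^+B$, and put

$$\theta=\max_{e\in E}\sum_{f\in F}|\Pi_{ef}|,\qquad\kappa=\max_{e\in E}\sum_{f\in E}|\Pi_{ef}|.$$

**Theorem 3.1** *Suppose $2\theta<c<1$. For every $k$ with $(c-2\theta)\delta_k>(2\kappa+1)\sigma$, the graph $G_k$ is connected and contains $E\setminus F$, and*

$$\|B^T(x^{(k)}-x^\star)\|_\infty<\delta_k-\sigma.$$

*In particular, $x^{(k)}\to x^\star$ when $\sigma=0$. If $G$ is $d$-regular with $\lambda\le1/2$, then*

$$\theta\le\beta\Big(\frac{\log n}{\log(1/\lambda)}+6\Big).\tag{3}$$

*Proof:* Appendix A. □

The proof sharpens the induction in [1]. On a clique, $\Pi=B^TB/n$, so $\theta\le2d_{\rm bad}/n$, where $d_{\rm bad}$ is the maximum degree of $F$. Hence $d_{\rm bad}<n/4$ suffices for $c$ close enough to 1. This closes the gap between the guarantee $n/6$ and the impossibility example at $n/4$ in [1].

### 3.2 Recovery of Most Nodes

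Beyond this condition, correct edges may be discarded and $G_k$ need not be an expander. Still, few nodes are affected.

**Theorem 3.2** *There is an absolute constant $\lambda_0>0$ with the following property. Let $G$ be $d$-regular with $\lambda\le\lambda_0$, let $\beta\le1/2000$, and let $1/2\le c<1$. For every $k\le1/\lambda$ with $\delta_k\ge\sigma/\beta$,*

$$M_k\le n\,\lambda^{1/(600\beta)}.$$

*Proof:* Appendix B. □

### 3.3 Failure of Every Schedule

**Theorem 3.3** *Let $G$ be $d$-regular with $\lambda\le1/4$, and suppose $10^4\log n/d\le\beta\le1/20$. Let $F$ be any edge set with all degrees in $[\beta d/2,\beta d]$. Let $Z$ be a nonempty set of nodes whose balls of radius $\lceil20/\beta\rceil+1$ are disjoint and induce trees. Then there is an input, exact outside $F$, such that:*

1. *The largest absolute residual of $x^{(0)}$ is 1.*
2. *For any thresholds $\delta_0,\delta_1,\ldots\in(0,1]$ in (2), either one of $G_0,G_1$ is disconnected, or $x^{(k)}=x^\star+2\cdot\mathbf 1_Z$ for all $k\ge2$. If the algorithm halts because of disconnection, its output is also wrong.*
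3. *If $\delta_0,\delta_1>1/4$, then every $G_k$ is connected.*

*Proof:* Appendix C. □

Initial thresholds above 1 discard nothing. The theorem therefore covers all nonincreasing schedules, including those chosen after seeing the input. The adversary does not need to choose $F$. By a Chernoff bound, including each edge independently with probability $3\beta/4$ gives a valid $F$ with high probability.

The mechanism is accumulation along a tree. If a β fraction of the child edges of a node have residual 1, they lift it about β above its other children. After order $1/\beta$ levels, the total lift exceeds the residuals that produce it. We use this to pull the neighbors of each $v\in Z$ away from $v$ in both directions. The first truncation then removes all correct edges at $v$, which stays attached by one or two wrong edges. The construction ties the largest residuals exactly, so that one input serves all schedules.

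### 3.4 Smooth Reweighting

One might blame the discontinuity of truncation. Consider Algorithm 1 with (2) replaced by weighted least squares, where an edge with current residual ρ has weight $\omega(|\rho|/\delta_k)$. Assume that, for some $K\ge1$, the function $\omega:[0,\infty)\to[0,1]$ is $K$-Lipschitz and

$$K^{-1}\min(1,s^2)\le1-\omega(s)\le Ks^2,\qquad\omega(s)\le\frac K{1+s^2}.\tag{4}$$

This covers the Cauchy weight $(1+s^2)^{-1}$, the Geman–McClure weight $(1+s^2)^{-2}$, the Welsch weight $e^{-s^2}$, the Tukey weight $(1-s^2)_+^2$, and their rescalings in $s$.

**Theorem 3.4** *Fix such an ω, together with $c\in[1/2,1)$, $\beta\in(0,1)$ and $\alpha>0$. There is $R=\exp(O_K(1/\beta))$, depending only on $K$ and β, such that the following holds for large $n$. On every $d$-regular graph with $d\ge n^\alpha$, $\lambda\le1/4$ and girth greater than $2R+1$, and for every node $v$, some input with $\sigma=0$ and at most $\beta d$ wrong edges per node makes the iterates converge to $x^\star+\mathbf 1_{\{v\}}$.*

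*Proof:* Appendix D. □

## 4 Comparison on Ramanujan Graphs

Let $p\ne q$ be primes congruent to 1 mod 4, with $q>2\sqrt p$ and $p$ a square mod $q$. The graph $X^{p,q}$ of [14] has degree $d=p+1$ and $n=q(q^2-1)/2$ nodes. It satisfies $\lambda\le2/\sqrt d$ and has girth at least $2\log_pq\ge\frac23\log_dn$.

**Corollary 4.1** *On these graphs, let $d\ge\log^2n$, let $n$ be large, and take $\sigma=0$ and $1/2\le c<1$.*

1. *The linear program (1) is exact whenever $\beta<(1-\lambda)/4$.*
2. *TranSync converges to $x^\star$ whenever $\beta<1/(36\log_dn)$.*
3. *If $62/\log_dn\le\beta\le1/20$, then on some input $M_k\ge n\,d^{-41/\beta}$ for all $k\ge2$.*
4. *If $\beta\le1/2000$, then on every input $M_k\le n\,d^{-1/(1800\beta)}$ for all $k\le\sqrt d/2$.*

*Proof:* Part 1 is the standard cut argument. A set $S$ with $|S|\le n/2$ has at least $(1-\lambda)d|S|/2$ boundary edges, of which at most $\beta d|S|$ lie in $F$. So $F$ is a strict minority in every cut. Integrating over level sets gives $\sum_F|x_i-x_j|<\sum_{E\setminus F}|x_i-x_j|$ for nonconstant $x$. The triangle inequality then shows that only constant $x$ minimize (1).

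Parts 2 and 4 follow from Theorems 3.1 and 3.2, since $\lambda\le d^{-1/3}$ and hence $\theta\le9\beta\log_dn$.

For part 3, let $R=\lceil20/\beta\rceil+1$. Then $2R+1\le41/\beta$, which is less than the girth. Greedy selection gives at least $n/d^{2R+1}$ disjoint balls of radius $R$. Also $\beta d\ge62\log d\log n\ge10^4\log n$. Apply Theorem 3.3. □

On this family, TranSync therefore tolerates a constant fraction exactly when $d=n^{\Omega(1)}$. The family also contains graphs to which Theorem 3.4 applies. Take $q$ to be the least prime congruent to 1 mod $4p^{R+1}$, which is $p^{O(R)}$ by Linnik's theorem.

## 5 Conclusions and Future Work

We have determined the order of the breakdown point of TranSync on high-girth Ramanujan graphs, and the order of the exponent governing the damage beyond it. The results are worst-case and asymptotic, and the constants are not optimized.

Two questions remain. Theorem 3.2 covers $1/\lambda$ iterations, and we do not know whether damage can keep spreading over much longer runs. For smooth weights, we prove that there is no constant breakdown point but do not determine its order.

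## References

[1] X. Huang, Z. Liang, C. Bajaj, Q. Huang. Translation synchronization via truncated least squares. NIPS, 2017.

[2] X. Huang, Z. Liang, X. Zhou, Y. Xie, L. Guibas, Q. Huang. Learning transformation synchronization. arXiv:1901.09458.

[3] G. Lerman, Y. Shi. Robust group synchronization via cycle-edge message passing. arXiv:1912.11347.

[4] T. Maunu, G. Lerman. Depth descent synchronization in SO(D). arXiv:2002.05299.

[5] Y. Shi, S. Li, G. Lerman. Robust multi-object matching via iterative reweighting of the graph connection Laplacian. arXiv:2006.06658.

[6] A. Blake, A. Zisserman. *Visual Reconstruction.* MIT Press, 1987.

[7] H. Yang, P. Antonante, V. Tzoumas, L. Carlone. Graduated non-convexity for robust spatial perception. arXiv:1909.08605.

[8] L. Peng, C. Kümmerle, R. Vidal. On the convergence of IRLS and its variants in outlier-robust estimation. CVPR, 2023.

[9] P. Antonante, V. Tzoumas, H. Yang, L. Carlone. Outlier-robust estimation: hardness, minimally tuned algorithms, and applications. arXiv:2007.15109.

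[10] G. Lawler, H. Narayanan. Mixing times and ℓp bounds for oblivious routing. ANALCO, 2009.

[11] J. Kelner, P. Maymounkov. Electric routing and concurrent flow cutting. arXiv:0909.2859.

[12] C. Florescu, R. Kyng, M. Probst Gutenberg, S. Sachdeva. Optimal electrical oblivious routing on expanders. arXiv:2406.07252.

[13] E. Upfal. Tolerating a linear number of faults in networks of bounded degree. *Information and Computation*, 1994.

[14] A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. *Combinatorica*, 1988.

## A Proof of Theorem 3.1

If a cut $\partial S$ were contained in $F$, then $\Pi B^T\mathbf 1_S=B^T\mathbf 1_S$ would give $\theta\ge1$. So $E\setminus F$ is connected.

Let $\gamma_k=\|B^Tx^{(k)}\|_\infty$. We have $B^Tx^{(0)}=\Pi t$ and $|t_f|\le\delta_0+\gamma_0$ on $F$. Hence $\gamma_0\le\kappa\sigma+\theta(\delta_0+\gamma_0)$, which gives $\gamma_0\le2\kappa\sigma+2\theta\delta_0<\delta_0-\sigma$.

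Suppose $\gamma_k<\delta_k-\sigma$. Then $G_k\supseteq E\setminus F$, and $|t_f|\le2\delta_k$ on $G_k$. Let $t'$ equal $t$ on $G_k$ and $B^Tx^{(k+1)}$ elsewhere. The normal equations say that $Lx^{(k+1)}=Bt'$, so

$$\gamma_{k+1}\le\kappa\sigma+\theta\max(2\delta_k,\gamma_{k+1}).$$

Thus $\gamma_{k+1}\le2\kappa\sigma+2\theta\delta_k<c\delta_k-\sigma$, which completes the induction.

For (3), let φ be supported on $F$ with $\|\varphi\|_\infty\le1$, and put $g=B\varphi$. Then $g\perp\mathbf 1$ and $\|g\|_\infty\le\beta d$. Since $L^+g=d^{-1}\sum_{j\ge0}P^jg$,

$$\|\Pi\varphi\|_\infty\le2\|L^+g\|_\infty\le2\beta\sum_{j\ge0}\min(1,\lambda^j\sqrt n)\le\beta\Big(\frac{\log n}{\log(1/\lambda)}+6\Big).\qquad\square$$

## B Proof of Theorem 3.2

From now on $G$ is $d$-regular with $\lambda\le1/4$. Call a subgraph $H$ on a node set $U\subseteq V$ *thick* if all its degrees are at least $7d/8$.

**Lemma B.1** *A thick subgraph satisfies $\lambda_2(L_H)\ge d/2$.*

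*Proof:* Let $y$ have mean zero on $U$, and extend it by zero. Then $y^TLy\ge\frac34d\|y\|^2$. Edges outside $H$ contribute at most $2\sum_{j\in U}(d-\deg_Hj)y_j^2\le\frac14d\|y\|^2$. □

**Lemma B.2** *Let $H$ be thick and let $y$ have mean zero on $U$. Suppose $|(L_Hy)_j|\le d(b+f_j)$ on $U$, with $b,f_j\ge0$. Then for every integer $\ell\ge0$,*

$$\|(|y|-6b\ell)_+\|\le2(2\lambda)^\ell b\sqrt n+14\|f\|.$$

*Proof:* Lemma B.1 gives $\|y\|\le2(b\sqrt n+\|f\|)$. Let $w_\ell=(|y|-6b\ell)_+$, extended by zero. Its mean $m_\ell$ over $V$ is at most $2b+2\|f\|/\sqrt n$.

For $j\in U$, the value $y_j$ is within $2(b+f_j)$ of the average over its $H$-neighbors. Therefore

$$|y_j|\le6b\ell+2(Pw_\ell)_j+2b+2f_j.$$

Writing $Pw_\ell=m_\ell\mathbf 1+P(w_\ell-m_\ell\mathbf 1)$, we get the pointwise bound

$$w_{\ell+1}\le2|P(w_\ell-m_\ell\mathbf 1)|+4\|f\|/\sqrt n+2f.$$

So $\|w_{\ell+1}\|\le2\lambda\|w_\ell\|+6\|f\|$. Iterate, using $2\lambda\le1/2$. □

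For $S\subseteq V$, let $\hat S$ be the smallest superset of $S$ such that every node outside $\hat S$ has at most $4\lambda d$ neighbors in $\hat S$. It is obtained by adding violating nodes one at a time, and it is monotone in $S$.

**Lemma B.3** *If $|S|\le\lambda n/2$, then $|\hat S|\le2|S|$.*

*Proof:* We may assume $S\ne\emptyset$. If the set $A$ of added nodes reaches size $|S|$, the expander mixing lemma gives

$$4\lambda|A|<\mathbf 1_A^TP\mathbf 1_{S\cup A}\le2|A|^2/n+\sqrt2\lambda|A|\le(1+\sqrt2)\lambda|A|,$$

a contradiction. □

*Proof of Theorem 3.2:* Let $\ell=\lfloor1/(288\beta)\rfloor$, and let $C$ denote absolute constants. We construct sets $S_0\subseteq S_1\subseteq\cdots$ such that, after a shift, $|x^{(k)}_i|\le\delta_k/4$ outside $\hat S_k$. With $S_{-1}=\emptyset$, they will satisfy

$$|S_{k+1}|\le|S_k|+C\lambda|\hat S_k|+C(2\lambda)^{2\ell}n.\tag{5}$$

*Initial step.* Take $H=E\setminus F$ and let $y=x^{(0)}$ have mean zero. All residuals on $F$ are at most $\delta_0$, so the normal equations give $|(L_Hy)_j|\le d\sigma+\beta d\delta_0$. Apply Lemma B.2 with $b=3\beta\delta_0$ and $f=0$, noting that $6b\ell\le\delta_0/16$. The set $S_0=\{j:|y_j|>\delta_0/8\}$ then satisfies (5).

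*Inductive step.* Write $\delta=\delta_k$, $T=\hat S_k$ and $U=V\setminus T$. Let $x$ be the shifted $x^{(k)}$. Let $y$ be $x^{(k+1)}$, shifted to have mean zero on $U$, and let ρ be its residual.

Let $H$ be the subgraph of $G_k$ induced on $U$. It contains all edges of $E\setminus F$ inside $U$, so its degrees are at least $(1-\beta-4\lambda)d$ and it is thick. Its edges in $F$ have $|t|\le3\delta/2$. The normal equations thus give the hypothesis of Lemma B.2 with

$$b=3\beta\delta,\qquad f_j=\frac1d\sum_{i\in T:\ ij\in G_k}|\rho_{ij}|.$$

Let $Q$ be the sum of $\rho^2$ over the edges of $G_k$ that meet $T$. By Cauchy–Schwarz, $\|f\|^2\le4\lambda Q/d$.

We bound $Q$ without any assumption on the graph inside $T$. Put $w=(|y|-\delta/16)_+$ on $U$, and replace $y$ by $x$ on $T$. After this replacement, retained edges inside $T$ have residual below δ. A retained edge from $T$ to $j\in U$ has residual at most $\delta+|y_j-x_j|\le2\delta+w_j$. Edges inside $U$ are unaffected. Since $y$ minimizes (2),

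$$Q\le8\delta^2d|T|+8\lambda d\|w\|^2,\qquad\text{so}\qquad\|f\|^2\le32\lambda\delta^2|T|+32\lambda^2\|w\|^2.$$

Insert this into Lemma B.2. For small $\lambda_0$ the term in $\|w\|^2$ can be absorbed, leaving

$$\|w\|^2\le C\delta^2\big((2\lambda)^{2\ell}n+\lambda|T|\big).$$

Set $S_{k+1}=S_k\cup\{j\in U:|y_j|>\delta/8\}$. Each new node has $w_j>\delta/16$, which proves (5). Nodes outside $\hat S_{k+1}$ lie in $U$ and satisfy $|y_j|\le\delta/8\le\delta_{k+1}/4$.

*Solving the recursion.* As long as Lemma B.3 applies, (5) gives, for $k\le1/\lambda$ and small $\lambda_0$,

$$|S_k|\le C(k+1)(1+2C\lambda)^k(2\lambda)^{2\ell}n\le\tfrac12\lambda^{\ell-2}n.$$

Since $\ell-2\ge1/(600\beta)\ge1$, Lemma B.3 applies throughout by induction. Hence $M_k\le|\hat S_k|\le n\lambda^{1/(600\beta)}$. □

## C Proof of Theorem 3.3

**Lemma C.1** *Let $L'$ be a Laplacian with nonnegative weights on at most $n$ nodes, with $\lambda_2(L')\ge\gamma>0$. For $g\perp\mathbf 1$,*

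$$\|L'^+g\|_\infty\le\frac{\log n+2}{2\gamma}\|g\|_\infty.$$

*Proof:* Use $L'^+g=\int_0^\infty e^{-sL'}g\,ds$ and $\|e^{-sL'}g\|_\infty\le\min(1,\sqrt n\,e^{-\gamma s})\|g\|_\infty$. □

Put $r=\lceil20/\beta\rceil$ and $\varepsilon=5(\log n+2)/d\le\beta/1000$. We first design the least squares solution and its residual, and then read off the measurements.

**Step 1: the edges.** Root each ball at its center $v\in Z$, and orient its edges away from $v$. Choose one or two edges of $F$ at $v$ as *anchors*, so that an even number of other edges remain at $v$. Give each neighbor $u$ of $v$ a target $a_u$. The target is 1 for endpoints of anchors, 2 for half of the other neighbors, and 4 for the rest.

In the subtree of $u$, put

$$s_u=\frac{a_u}r\in\Big[\frac\beta{21},\frac\beta5\Big],\qquad q_u=\Big\lfloor\frac{s_u(d-1)}{1+s_u}\Big\rfloor,\qquad\gamma_u=\frac{2q_u}{d-1-2q_u}\in[1.9s_u,\,2.1s_u].$$

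Declare $u$, which has depth 1, to be *active*. Choose $2q_u$ of its child edges in $F$ as *tuning edges*. At each active node of depth $2,\dots,r$, choose $q_u$ child edges in $F$ as *pushing edges*. In both cases, the children reached by the remaining edges become active. These choices are possible because $2q_u\le\beta d/2-1$.

Let $H$ be the graph on $V\setminus Z$ obtained by deleting all tuning and pushing edges. It is thick.

**Step 2: the least squares solution.** For parameters $p_u\in[1/4,3/4]$, define an edge vector φ by:

- $\varphi=1$ on pushing edges;
- $\varphi=p_u$ on the tuning edges at $u$;
- $\varphi_{vu}=a_u-3=\pm1$ on non-anchor edges at $v\in Z$;
- $\varphi=0$ elsewhere.

Then $B\varphi$ vanishes on $Z$, so it sums to zero on $V\setminus Z$.

Define $\bar h$ on $V\setminus Z$ as follows. Set $\bar h_u=a_u-s_u+\gamma_up_u$. Set $\bar h=a_u-(j-1)s_u$ at active nodes of depth $j\in\{2,\dots,r+1\}$ below $u$. Set $\bar h=0$ elsewhere. The vector $g=B\varphi-L_H\bar h$ satisfies $\|g\|_\infty\le2$:

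- At $u$, the child edges cancel exactly. The edge to $v$ contributes at most 1.
- At an active node of depth $2,\dots,r$, the child edges contribute $q_u-s_u(d-1-q_u)\in(-1-s_u,0]$. The parent edge contributes a number in $[0,2s_u]$.
- At any other node, only a parent edge can contribute, and it contributes at most 1.

Let $h=\bar h+L_H^+g$. Then $L_Hh=B\varphi$. Lemmas B.1 and C.1 give $\|h-\bar h\|_\infty\le\varepsilon$ for every choice of $p$. Since $\varepsilon\le s_u/10$, the continuous map

$$p\mapsto\Big(\frac{s_u-(h-\bar h)_u}{\gamma_u}\Big)_u$$

sends the cube $\prod_u[1/4,3/4]$ into itself. Choose a fixed point by Brouwer's theorem. Then $h_u=a_u$ for every $u$. Extend $h$ by setting $h_v=3$ on $Z$.

**Step 3: the input.** Set $t=\varphi+B^Th$ on anchors, tuning edges and pushing edges, all of which lie in $F$. Set $t=0$ elsewhere. The residual of $h$ is $-B^Th$ on $H$ and φ off $H$. It is annihilated by $B$, so $x^{(0)}=h$.

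Let $z=2\cdot\mathbf 1_Z$. The absolute residuals are as follows.

| Edge | Residual of $h$ | Residual of $z$ |
|---|---|---|
| in $H$ | below $1/4$ | 0 |
| anchor | 0 | 0 |
| other edge at $Z$ | 1 | 2 |
| pushing | 1 | at least $1+s_u-2\varepsilon$ |
| tuning | $p_u\in[1/4,3/4]$ | in $[5/4-\varepsilon,5]$ |

This proves part 1. Let $H'$ be $H$ together with the anchors. It is a connected graph on $V$.

**Step 4: the first iteration.** We claim that if $G_0$ is connected, then

$$x^{(1)}\text{ has absolute residual below }1/4\text{ on }H'\text{ and above }1\text{ off }H'.\tag{6}$$

If $\delta_0\le1/4$, then $G_0\subseteq H'$. So $x^{(1)}=z$, and (6) follows from the table.

If $\delta_0>1/4$, then $G_0$ consists of $H'$ and the tuning edges at those $u$ with $p_u<\delta_0$. The difference $e=x^{(1)}-z$ is the least squares solution for data zero on $H'$ and $t$ on these tuning edges. For $v\in Z$, the value $e_v$ is the average of $e$ over its anchor endpoints. Eliminating $v$ adds an edge of weight $1/2$ between those endpoints if there are two. The resulting Laplacian on $V\setminus Z$ dominates $L_H$.

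Let $\bar e_u$ be the sum of $t$ over the retained tuning edges at $u$, divided by $d-1$. Let $\bar e=0$ at all other nodes. Then $0\le\bar e_u\le10s_u\le0.1$. Substituting $\bar e$ in the normal equations leaves an error of at most 0.1 at each $u$, at most 5 at its children, and zero elsewhere. Lemma C.1 gives $\|e-\bar e\|_\infty\le\varepsilon$ on $V\setminus Z$, after a shift.

Consequently, the residuals of $x^{(1)}$ and $z$ differ by at most $0.1+2\varepsilon$ on every edge. On pushing edges they differ by at most $2\varepsilon$. Since $s_u>4\varepsilon$, the table gives (6).

**Step 5: later iterations.** By (6), $G_1\subseteq H'$, with equality when $\delta_1>1/4$. If $G_1$ is connected, then $x^{(2)}=z$. At $z$, every threshold in $(0,1]$ retains exactly $H'$, so the iterates stay at $z$.

If the algorithm halts earlier, it returns $x^{(0)}$ or $x^{(1)}$. Both have nonzero residual on the correct edges at $Z$, so neither equals $x^\star$. This proves parts 2 and 3. □

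## D Proof of Theorem 3.4

We lift $v$ together with its correctly measured neighbors, and let those neighbors fall back in small groups as the threshold shrinks.

**Step 1: the input.** Let $b$ be the largest reciprocal of an integer with $b\le\min(\beta/2,\,1/(32K^2))$. Let $N=\lceil C_K/b\rceil$, where $C_K$ is chosen below and depends only on $K$. For $g=1,\dots,N$, put $\tau_g=2^{1-g}$ and $r_g=1/(b\tau_g)$. Let $R=r_N+1$.

Root the ball of radius $R$ at $v$, and orient its edges outward. Choose $\lfloor bd\rfloor$ edges at $v$ as anchors, with $t=1$. Divide the other neighbors of $v$ as evenly as possible into $N$ groups. In the subtrees of group $g$, give each node of depth $1,\dots,r_g$ exactly $\lfloor bd\rfloor$ child edges with $t=\tau_g$. Set $t=0$ elsewhere. Each node meets at most $bd+1\le\beta d$ wrong edges.

The correct edges not meeting $v$ form a thick graph $H$ on $V\setminus\{v\}$. Let $H'$ be $H$ together with the anchors. Then $\lambda_2(L_{H'})=\Omega(bd)$. To see this, center $y$ on $V\setminus\{v\}$, apply Lemma B.1, and sum $y_v^2\le2(y_v-y_a)^2+2y_a^2$ over the anchor endpoints $a$.

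**Step 2: an ideal trajectory.** Start from $h_g=1$ and $u=0$. At iteration $k$, write $\delta=\delta_k$ and $\xi_g=\tau_g/\delta$, and set

$$X_g=\omega(\xi_g(1-bh_g)),\qquad Y_g=\omega(b\xi_gh_g),\qquad W_g=\omega(|1-h_g-u|/\delta).$$

Update by

$$h_g'=\frac{X_g}{bX_g+(1-b)Y_g},\qquad u'=\frac{\frac{1-b}N\sum_gW_g(1-h'_g)}{b\,\omega(u/\delta)+\frac{1-b}N\sum_gW_g}.\tag{7}$$

Let $\bar x^{(k)}$ equal $1-u$ at $v$. At depth $j\le r_g$ in group $g$, let it equal $(r_g+1-j)b\tau_gh_g$. Let it be zero elsewhere. Thus the neighbors of $v$ in group $g$ have value $h_g$.

The equations (7) balance the weighted residuals at $v$ and over the child edges of each tree node, apart from rounding. Each other node has only one parent edge. So, with weights computed from $\bar x^{(k)}$,

$$\text{the weighted residuals of }\bar x^{(k+1)}\text{ sum to }O(1)\text{ at every node.}\tag{8}$$

Here and below, $O(\cdot)$ may depend on $K,\beta,c$.

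The same statement holds for $\bar x^{(0)}$ with unit weights. Lemma C.1 gives $\|x^{(0)}-\bar x^{(0)}\|_\infty=O(\log n/d)$. Hence $\delta_0=1-b+o(1)\in[1/2,1]$.

**Step 3: bounds on the ideal trajectory.** We prove by induction that

$$0\le h_g\le1,\qquad\xi_gh_g\le8K,\qquad0\le u\le\delta/(8K).\tag{9}$$

These hold initially. Put $m_g=\min(1,\xi_g^2)$. By (4), (9) and the choice of $b$,

$$1-Y_g\le\frac{m_g}{16K},\qquad1-X_g\ge\frac{m_g}{4K}.$$

The denominator of $h_g'$ lies in $[1/2,1]$, so

$$\frac{m_g}{16K}\le1-h_g'\le Km_g,\qquad0\le h_g'\le\frac{2K}{1+\xi_g^2/4}.\tag{10}$$

The last bound is at most $2K/\xi_g$, and $\xi_g$ at most doubles in one step. This preserves the first two statements of (9).

For $k\ge1$, applying (10) to the previous step gives $1-h_g\ge m_g/(64K)$. Together with (4) and (9), this yields

$$W_g(1-h_g')\le C\delta\min(m_g/\delta,\ \delta/m_g),$$

where $C$ denotes constants depending only on $K$.

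The sum of these minima over $g$ is bounded by an absolute constant. Indeed, for the groups with $\tau_g<\delta$, the values $m_g$ form a geometric sequence with ratio $1/4$. There are at most $1+\log_2(1/\delta)$ other groups, and each contributes at most $\delta\le1$. Thus

$$\sum_gW_g(1-h'_g)\le C\delta.$$

For $k=0$, the same bound follows directly from (10) and $\delta_0\ge1/2$.

Since $\omega(u/\delta)\ge1/2$, we get $0\le u'\le2C\delta/(bN)$. This is at most $\delta_{k+1}/(8K)$ when $C_K$ is large enough, which proves (9). In particular, all ideal weights on $H'$ are at least $1/2$.

**Step 4: tracking the ideal trajectory.** Let $\eta_k=\|x^{(k)}-\bar x^{(k)}\|_\infty$, minimized over shifts. Actual and ideal weights differ by at most $2K\eta_k/\delta_k$. As long as $\eta_k\le\delta_k/(8K)$, the actual weights on $H'$ are at least $1/4$. The ideal residuals are bounded, so (8) and Lemma C.1 give

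$$\eta_{k+1}\le O(\log n)\,(1/d+\eta_k/\delta_k).$$

Let $k_*=O(\log\log n)$ be the first index with $\delta_{k_*}\le\log^{-2}n$. Since $d\ge n^\alpha$, induction gives

$$\eta_k\le(\log n)^{O(\log\log n)}/d=o(\delta_{k_*})\qquad(k\le k_*).$$

By (10), $h_g=O(\delta_{k_*}^2)$ at iteration $k_*$. With $z=\mathbf 1_{\{v\}}$, we conclude from (9) that for $k=k_*$ and large $n$,

$$\|x^{(k)}-z\|_\infty\le\delta_k/(4K).\tag{11}$$

**Step 5: the error persists.** Suppose (11) holds for some $k\ge k_*$. The residual of $z$ vanishes on $H'$ and has magnitude in $[\tau_N,1]$ elsewhere. The weights are therefore at least $1/2$ on $H'$ and $O(\delta_k^2)$ elsewhere. Lemma C.1 gives

$$\|x^{(k+1)}-z\|_\infty=O(\delta_k^2\log n)\le\delta_{k+1}/(4K).$$

So (11) holds for all $k\ge k_*$, and $x^{(k)}\to z$. □
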